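# On Symmetry and Tunability in Parametric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who minimizes an empirical loss plus a weighted sum of convex regularizers usually chooses the weights by cross validation. The danger of overfitting is usually judged by counting the weights. We show that, over the whole nonnegative orthant, it is governed by the symmetry of the regularizers. For smooth, strongly convex training with $n$ samples and $p$ parameters, leave-one-out cross validation (LOOCV) is accurate at all weights simultaneously, for every loss, if and only if the set of attainable fits has metric entropy $o(n)$. With two regularizers, the worst-case entropy is bounded for sign-invariant functions, of order $\log p$ for powers of seminorms, between $p^{1/3}$ and $p^{1/2}$ for even functions, and of order $p$ in general. The even case is equivalent to low-rank approximation of the greater-than matrix. In Gaussian least squares with $p/n\to\gamma<1$, two convex regularizers can make LOOCV report the risk $1-\gamma$ and select a fit of risk $1/(1-\gamma)$, although risk $1$ is attainable.

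## 1 Introduction

We consider a learner who observes i.i.d. samples $z_1,\dots,z_n$ and fits $\theta\in\mathbb R^p$ by minimizing an empirical loss plus $\lambda_1r_1(\theta)+\dots+\lambda_Mr_M(\theta)$. Beirami, Razaviyayn, Shahrampour and Tarokh [1] proposed to tune $\lambda$ by gradient descent on an approximate LOOCV (ALOOCV), in which one Newton step replaces each refit. Their framework allows generic regularizers and places no bound on $\lambda$. Their accuracy guarantee concerns a fixed $\lambda$, so it does not say whether the score can be trusted after it has been minimized.

We ask which regularization vectors $r=(r_1,\dots,r_M)$ keep the score accurate at all $\lambda$ simultaneously. Counting parameters suggests that any fixed number of convex regularizers would do. This is true for one regularizer and false for two.

**Contribution:** We first show that uniform accuracy of LOOCV, and of ALOOCV, is equivalent to an entropy condition on the set of attainable fits. We then classify the worst-case entropy by symmetry, with upper bounds that require neither smoothness of the regularizers nor restrictions on the weights. The main finding is that the single symmetry $r_m(-\theta)=r_m(\theta)$ lowers the entropy from $p$ to at most $\sqrt p$, but not below $p^{1/3}$. Finally, we show that the distinction between even and general regularizers persists in high-dimensional least squares, where cross validation can select a bad fit.

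**Related work:** Bengio [2] asked how much overfitting results from optimizing many hyperparameters. Lecué and Mitchell [3] gave entropy-based oracle inequalities for cross validation. The closest work is by Feng and Simon [4]. They show that each weight costs about one model parameter when the fit is Lipschitz in $\lambda$ and the weights lie in a polynomial range. We remove both conditions for powers of seminorms, in the sense of an entropy bound, and show that the principle fails for general convex regularizers.

For tuning across problem instances, [5, 6] bound the pseudo-dimension of algebraically structured penalties. Those bounds grow polynomially in $p$. High-dimensional guarantees for LOOCV and ALOOCV at fixed $\lambda$ appear in [7, 8], and uniform consistency for one ridge weight appears in [9].

Our bound for $M=1$ is a baseline in the spirit of ordered smoothers [10]. We use the stability argument of [11], and our hard loss adapts the constructions of [12, 13]. Lemma 2 contains the familiar $\log^2N$ and $\log^3N$ bounds on the approximate rank of the greater-than matrix (see [14]). Their connection with regularization appears to be new.

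## 2 Problem Setup

Throughout, $|\cdot|$ is the Euclidean norm, $\kappa\ge1$ and $0<\varepsilon\le1$. The constants $c,C$ are absolute unless the context says otherwise.

**Definition 1 (regularization vector/symmetry classes).** Each $r_m:\mathbb R^p\to[0,\infty)$ is convex with $r_m(0)=0$, and $\lambda\in[0,\infty)^M$. A regularizer is

- *even* if $r_m(-\theta)=r_m(\theta)$;
- *sign-invariant* if it is unchanged by changing the sign of any coordinate;
- a *power of a seminorm* if $r_m=\nu_m^{a_m}$ for a seminorm $\nu_m$ and some $a_m\ge1$.

**Definition 2 (fit/cross validation).** For $I\subseteq[n]$, let
$$\hat\theta_\lambda(z^I)=\arg\min_\theta\Big\{\frac1n\sum_{i\in I}\ell(z_i;\theta)+\frac12|\theta|^2+\lambda^\top r(\theta)\Big\},\tag{1}$$
and write $\hat\theta_\lambda$ when $I=[n]$. The risk is $\mathcal L(\theta)=E\,\ell(z;\theta)$, and $\widehat{\mathcal L}$ is its empirical version. The LOOCV score is
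$$\mathrm{CV}_\lambda=\frac1n\sum_i\ell\big(z_i;\hat\theta_\lambda(z^{[n]\setminus i})\big).$$
For twice differentiable objectives, $\mathrm{ACV}_\lambda$ replaces each refit by one Newton step from $\hat\theta_\lambda$.

The fixed ridge term makes a deletion move the fit by $O(1/n)$, as in Theorem 1 of [1], now uniformly in $p$. Section 4 removes this term.

**Definition 3 (regularization surface/entropy).** Let $\mathcal F_\kappa$ contain the 1-strongly convex functions $F$ with $\kappa$-Lipschitz gradient and $|\nabla F(0)|\le1$. Put $\theta_\lambda(F)=\arg\min(F+\lambda^\top r)$. The *surface* of $F$ is $\{\theta_\lambda(F):\lambda\ge0\}$. The *entropy* $H(r,\kappa,\varepsilon)$ is the logarithm of the largest number of points at mutual distance at least $\varepsilon$ on the surface of any $F\in\mathcal F_\kappa$.

## 3 Tunability and Symmetry

**Assumption 1.** For every $z$, the loss $\ell(z;\cdot)$ is convex with $\kappa$-Lipschitz gradient, $\ell(z;0)=0$, and $|\nabla\ell(z;0)|\le1$.

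**Definition 4 (tunability).** Let
$$\Delta_n(r,\kappa)=\sup E\sup_{\lambda\ge0}\big|\mathrm{CV}_\lambda-\mathcal L(\hat\theta_\lambda)\big|,$$
where the outer supremum is over all distributions and all losses satisfying Assumption 1. A sequence $r^{(n)}$ of regularization vectors on $\mathbb R^{p_n}$ is *tunable* if $\Delta_n(r^{(n)},\kappa)\to0$ for every fixed $\kappa$.

**Theorem 1.** *A sequence is tunable if and only if $H(r^{(n)},\kappa,\varepsilon)=o(n)$ for all fixed $\kappa$ and $\varepsilon$. For twice differentiable regularizers and losses, the same criterion holds with ACV in place of CV.*

The proofs of the theorems and of Lemma 2 are in the appendix. The entropy of even regularizers is controlled by the following quantity.

**Definition 5 (comparison system).** Vectors $(a_k,b_k)_{k\le N}$ in $\mathbb R^p$ form a *$\delta$-comparison system* if
$$\delta\le\operatorname{sign}(l-k)\,\langle a_k,b_l-b_k\rangle\le1\qquad(k\ne l).$$
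Let $G_\delta(p)$ be the largest possible $N$.

Such a system is a bounded matrix of rank at most $p+1$ that represents the greater-than relation with margin $\delta$.

**Lemma 2.** *For $0<\delta\le1/3$, we have $cp^{1/3}\le\log G_\delta(p)\le\pi\sqrt{p+1}/\delta$.*

**Theorem 3.** *The entropy $H=H(r,\kappa,\varepsilon)$ satisfies the following bounds.*

*(a) If $M=1$, then $H\le\log(1+\varepsilon^{-2})$.*

*(b) If all $r_m$ are sign-invariant, then $H\le C2^M\kappa\varepsilon^{-2}$.*

*(c) If all $r_m$ are powers of seminorms, then $H\le CM\log(2pM\kappa/\varepsilon)$.*

*(d) If all $r_m$ are even, then, with $\delta=\varepsilon^2/(24\kappa)$,*
$$H\le2^{M-1}\log\big(112\,\varepsilon^{-6}G_\delta(p)\big)\le C2^M\kappa\varepsilon^{-2}\sqrt p .$$

*(e) In every case, $H\le p\log(3/\varepsilon)$.*

Two regularizers already attain the dependence on $p$ in (c) and (e), and the dependence on $G_\delta$ in (d).

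**Theorem 4.** *Let $p\ge2$.*

*(a) There are two quadratic forms with $H(r,1,1/2)\ge\log(p-1)$.*

*(b) If $\mathbb R^d$ contains a $\delta$-comparison system of length $N\ge2$ and $p\ge d+1+\lceil\log_2N\rceil$, there are two even regularizers on $\mathbb R^p$ with $H(r,1,\sqrt\delta/12)\ge\log N$.*

*(c) There are two regularizers, positively homogeneous of degree two, with $H(r,1,1/5)\ge(p-1)\log2$.*

**Corollary 5.** *One regularizer is tunable in every dimension. For every fixed $M\ge2$, the following holds for both LOOCV and ALOOCV.*

| Class | Every sequence is tunable if | Some sequence is not tunable if |
|---|---|---|
| sign-invariant | always | never |
| powers of seminorms | $\log p=o(n)$ | $\log p\ne o(n)$ |
| even | $p=o(n^2)$ | $p\ne o(n^3)$ |
| all convex | $p=o(n)$ | $p\ne o(n)$ |

*Proof.* Combine Theorems 1, 3 and 4 with Lemma 2, setting unused regularizers to zero. In Theorem 4(b), take $d=\lfloor p/2\rfloor$ and $\delta=1/3$.

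For ALOOCV, the examples in Theorem 4(b,c) must be smoothed. Replace $r_m$ by the convolution of $(r_m-\eta)_+$ with a sufficiently narrow even bump. This preserves convexity, nonnegativity, the value at zero and evenness. For small $\eta$, it moves the finitely many separated fits arbitrarily little. ∎

We do not determine the exponent in the even case. Theorems 3(d) and 4(b) show that the worst-case entropy is $\log G_\delta(p)$, up to constants, a change of margin and a lower-order change of dimension. Determining the exponent is therefore the same problem as determining the growth of $G_\delta$.

The counterexamples use extremely large ratios between weights, and this is unavoidable. Suppose that $\lambda$ and $\lambda'$ have the same zero coordinates and that their other coordinates agree within a factor $1+\varepsilon^2$. Strong convexity and (2) below give
$$|\theta_\lambda-\theta_{\lambda'}|^2\le(\lambda-\lambda')^\top\big(r(\theta_{\lambda'})-r(\theta_\lambda)\big)\le\varepsilon^2/2 .$$
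Weights restricted to $\{0\}\cup[1/\Lambda,\Lambda]$ thus have entropy $O(M\log(2+\varepsilon^{-2}\log\Lambda))$. For fixed $M$, failure requires a doubly exponential range.

## 4 Tuning in High-Dimensional Least Squares

Under Assumption 1, LOOCV is within $O(1/n)$ of the training loss. We now consider a model in which the two can differ by a constant.

Let $x_i\sim\mathcal N(0,I_p)$ and $y_i=x_i^\top\theta^*+\xi_i$, with independent standard normal noise, $|\theta^*|\le1$ and $p/n\to\gamma\in(0,1)$. Use the loss $(y-x^\top\theta)^2$ and drop the ridge term from (1). Then $\mathcal L(\theta)=1+|\theta-\theta^*|^2$.

Let $\mathrm{CV}^K_\lambda$ be the score from $K$ equal folds $B$, and let $\hat\theta^{-B}_\lambda$ be the fit without $B$. Either $K=n$, which is LOOCV, or $K$ is fixed with $\gamma<1-1/K$.

**Theorem 6.**

*(a) There are two regularizers, positively homogeneous of degree two and depending only on $(n,p,K)$, with the following property. If $\theta^*_1\ge0$ and $\hat\lambda$ minimizes $\mathrm{CV}^K_\lambda$ up to $o_P(1)$, then, in probability,*
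$$\mathrm{CV}^K_{\hat\lambda}\to1-\gamma,\qquad\mathcal L(\hat\theta_{\hat\lambda})\to\frac1{1-\gamma},\qquad\inf_\lambda\mathcal L(\hat\theta_\lambda)\to1 .$$

*(b) For fixed $K$ and any fixed number of even regularizers,*
$$\sup_{\lambda\ge0}\Big|\mathrm{CV}^K_\lambda-\frac1K\sum_B\mathcal L(\hat\theta_\lambda^{-B})\Big|=O_P(n^{-1/4}\log n).$$

In (a), tuning asymptotically returns the unregularized fit and reports its training error. At the ratio $\gamma=1/3$ of the first experiment in [1], the reported, true and attainable risks are $2/3$, $3/2$ and $1$. We do not prove (b) for $K=n$.

## 5 Examples

**Ridge regression with diagonal regressors:** Take $M=p$ and $r_m(\theta)=\theta_m^2$, as in [1]. For $F(\theta)=\frac12|\theta-p^{-1/2}\mathbf 1|^2$, the surface is the box $(0,p^{-1/2}]^p$. Comparing volumes gives $2^p$ points in it at mutual distance at least $1/10$. This family is therefore tunable exactly when $p=o(n)$. If the coordinates share $M$ weights, then $M\log(pM)=o(n)$ suffices.

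**Logistic regression:** With $|x|\le2$, the logistic loss minus $\log2$ satisfies Assumption 1. Any $M$ total variation, group lasso or nuclear norm penalties are tunable when $M\log(pM)=o(n)$. A fixed number of Huber penalties on arbitrary linear contrasts is tunable when $p=o(n^2)$.

**Elastic net:** Both regularizers are sign-invariant, so they are tunable in every dimension.

## Appendix

Let $F\in\mathcal F_\kappa$ and $\theta=\theta_\lambda(F)$. Since $-\nabla F(\theta)$ is a subgradient of $\lambda^\top r$ at $\theta$, strong convexity gives
$$0\le\lambda^\top r(\theta)\le\langle-\nabla F(\theta),\theta\rangle\le|\theta|-|\theta|^2\le\tfrac14,\qquad F(0)-\tfrac12\le F(\theta)\le F(0).\tag{2}$$
In particular, every surface lies in the unit ball. On that ball, $F$ and every loss satisfying Assumption 1 are $2\kappa$-Lipschitz.

### Proof of Theorem 1

The objective in (1), without $\lambda^\top r$, belongs to $\mathcal F_{\kappa+1}$. Adding the strong convexity inequalities for the objectives with and without a set $B$ of samples gives
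$$|\hat\theta_\lambda-\hat\theta_\lambda(z^{[n]\setminus B})|\le2\kappa|B|/n.\tag{3}$$
Hence $|\mathrm{CV}_\lambda-\widehat{\mathcal L}(\hat\theta_\lambda)|\le4\kappa^2/n$. The Newton step also has length at most $2\kappa/n$, because the Hessian dominates the identity. Thus $\mathrm{ACV}_\lambda-\mathrm{CV}_\lambda=O_\kappa(1/n)$ uniformly.

*Sufficiency.* Split $[n]$ into $K$ blocks of sizes between $n/(2K)$ and $2n/K$. For a block $B$, consider the difference between the average loss on $B$ and the risk, at $\hat\theta_\lambda$. By (3), replacing $\hat\theta_\lambda$ with the fit without $B$ changes this difference by at most $16\kappa^2/K$.

The surface of these new fits is independent of $B$. It has an $\varepsilon$-net of size at most $e^H$, where $H=H(r,\kappa+1,\varepsilon)$. Apply Hoeffding's maximal inequality on the net and average over the blocks:
$$\Delta_n\le20\kappa^2/K+4\kappa\varepsilon+4\kappa\sqrt{K(1+H)/n}.$$
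Let $n\to\infty$, then $K\to\infty$ and $\varepsilon\to0$.

*Necessity.* Suppose that $H(r^{(n)},\kappa,\varepsilon)\ge cn$ along a subsequence, for some $0<c\le1$. Take a corresponding $F$ and separated points $\theta_k=\theta_{\lambda^k}(F)$. After halving $\varepsilon$, we may assume that $F$ is smooth: convolve it with a narrow bump and add a linear term to restore $\nabla F(0)$.

At most one point has norm below $\varepsilon/2$, and we discard it. By pigeonholing, keep $N\ge e^{cn/2}$ points whose squared norms differ by at most $\varepsilon^2/2$. Then
$$\langle\theta_k,\theta_k-\theta_l\rangle\ge\varepsilon^2/4\quad(l\ne k),\qquad\langle\theta_k,\theta_k\rangle\ge\varepsilon^2/4.\tag{4}$$

Let $z\subseteq[N]$ contain each index independently with probability $a=c/8$. Put $C_z=\operatorname{conv}(\{0\}\cup\{\theta_l:l\notin z\})$ and $\eta=\varepsilon^2/16$. Let $h_z$ be half the squared distance to the $\eta$-neighborhood of $C_z$, convolved with a smooth probability density supported in the ball of radius $\eta$.

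The function $h_z$ is convex and nonnegative, has 1-Lipschitz gradient, and vanishes on $C_z$. For $k\in z$, (4) gives $\operatorname{dist}(\theta_k,C_z)\ge\varepsilon^2/4$, so $h_z(\theta_k)\ge\varepsilon^4/128$. The loss
$$\ell(z;\theta)=F(\theta)-F(0)-\tfrac12|\theta|^2+h_z(\theta)$$
satisfies Assumption 1.

Since $N(1-a)^n\ge e^{cn/4}$, with probability tending to one some $k$ belongs to none of $z_1,\dots,z_n$. Every $h_{z_i}$ then vanishes at $\theta_k$, so $\hat\theta_{\lambda^k}=\theta_k$. At this point the risk exceeds the training loss by at least $a\varepsilon^4/128$. Hence $\Delta_n\not\to0$. ∎

### Proof of Lemma 2

Hilbert's inequality states that the matrix with zero diagonal and off-diagonal entries $1/(l-k)$ has operator norm at most $\pi$. Therefore, any $N\times N$ matrix $E$ with $\operatorname{sign}(l-k)E_{kl}\ge\delta$ for $k\ne l$ satisfies
$$\delta N\log N\le\sum_{k\ne l}\frac{E_{kl}}{l-k}\le\pi\|E\|_*,\tag{5}$$
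where $\|\cdot\|_*$ is the nuclear norm. For a comparison system, take $E_{kl}=\langle a_k,b_l-b_k\rangle$. Then $\|E\|_*\le\sqrt{p+1}\,\|E\|_F\le N\sqrt{p+1}$, which proves the upper bound.

For the lower bound, identify indices with binary strings of length $d$. Using orthonormal vectors indexed by strings, put
$$\alpha_k=\sum_{j\le d}(-1)^{k_j}e_{k_1\cdots k_{j-1}(1-k_j)},\qquad\beta_l=\sum_{j\le d}e_{l_1\cdots l_j}.$$
Then $\langle\alpha_k,\beta_l\rangle=\operatorname{sign}(l-k)$ and $|\alpha_k|^2=|\beta_l|^2=d$. The Johnson–Lindenstrauss lemma, with relative error $1/(4d)$, maps these $2^{d+1}$ vectors into dimension $Cd^3$ and changes their inner products by at most $1/4$. Multiplying the images of the $\alpha_k$ by $2/3$ gives a $1/3$-comparison system of length $2^d$. Small $p$ are covered by $G_\delta(1)\ge2$. ∎

### Proof of Theorem 3

Part (e) is the volume bound for the unit ball.

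*Part (a).* If $\lambda<\lambda'$, comparing the two objectives gives $r(\theta_{\lambda'})\le r(\theta_\lambda)$. The subgradient inequality then gives $\langle\nabla F(\theta_\lambda),\theta_{\lambda'}-\theta_\lambda\rangle\ge0$, so
$$F(\theta_{\lambda'})-F(\theta_\lambda)\ge\tfrac12|\theta_{\lambda'}-\theta_\lambda|^2 .$$
Sum over consecutive separated points and use (2).

*Part (d).* Take $N_0$ separated points $\theta_k=\theta_{\lambda^k}(F)$, ordered by $\lambda_1^k$. By the Erdős–Szekeres theorem, every real sequence of length $N$ has a monotone subsequence of length at least $\sqrt N$. Applying it $M-1$ times leaves at least $N_0^{2^{1-M}}$ points along which every weight is monotone.

Write $(\lambda^k)^\top r=f_k+g_k$, where $f_k$ collects the nondecreasing weights and $g_k$ the others. Both functions are convex and even. Pointwise, $f_k$ is nondecreasing in $k$ and $g_k$ is nonincreasing.

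Set $\eta=\varepsilon^2/12$. By (2) and pigeonholing, we can keep
$$N\ge N_0^{2^{1-M}}\varepsilon^6/112\tag{6}$$
points on which each of $F(\theta_k)$, $f_k(\theta_k)$ and $g_k(\theta_k)$ varies by at most $\eta$. Relabel them in order.

Choose $u_k\in\partial f_k(\theta_k)$ and $v_k\in\partial g_k(\theta_k)$ with $u_k+v_k=-\nabla F(\theta_k)$. Both $\langle u_k,\theta_k\rangle$ and $\langle v_k,\theta_k\rangle$ are nonnegative, so by (2) both are at most $1/4$. For $l>k$, evenness gives
$$\langle u_k,\pm\theta_l-\theta_k\rangle\le f_k(\theta_l)-f_k(\theta_k)\le f_l(\theta_l)-f_k(\theta_k)\le\eta .$$
The plus sign bounds $\langle u_k,\theta_l-\theta_k\rangle$ from above. The minus sign bounds it from below by $-2\langle u_k,\theta_k\rangle-\eta$. Arguing in the same way for $v_k$, we obtain
$$-1\le\langle u_k,\theta_l-\theta_k\rangle\le\eta\quad(l>k),\qquad-1\le\langle v_k,\theta_l-\theta_k\rangle\le\eta\quad(l<k).\tag{7}$$
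Strong convexity and $|\nabla F(\theta_k)|\le2\kappa$ give
$$\varepsilon^2/2-\eta\le\langle u_k+v_k,\theta_l-\theta_k\rangle\le4\kappa\qquad(l\ne k).\tag{8}$$

Put $E_{kl}=\langle v_k-u_k,\theta_l-\theta_k\rangle$. Subtracting twice (7) from (8) yields
$$\varepsilon^2/4\le\operatorname{sign}(l-k)E_{kl}\le6\kappa\qquad(l\ne k).\tag{9}$$
Thus $a_k=(v_k-u_k)/(6\kappa)$ and $b_k=\theta_k$ form a $\delta$-comparison system. Now use (6) and Lemma 2.

*Part (b).* Sign-invariant functions are even, so the preceding argument applies. We claim that $u_k$ and $v_k$ can be chosen with $u_{kj}v_{kj}\ge0$ in every coordinate $j$.

If $\theta_{kj}\ne0$, apply the subgradient inequality at the reflection of $\theta_k$ in coordinate $j$. It shows that $u_{kj}\theta_{kj}\ge0$ and $v_{kj}\theta_{kj}\ge0$. If $\theta_{kj}=0$, both subdifferentials are convex and invariant under that reflection. We may therefore shrink either $j$th entry toward zero. When the entries have opposite signs, replace the smaller in magnitude by zero and the larger by their sum.

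It follows that $|v_k-u_k|\le|u_k+v_k|\le2\kappa$. The matrix $E$ is the difference of two matrices of inner products between vectors of norms at most $2\kappa$ and $1$. Hence $\|E\|_*\le4\kappa N$. By (5) and (9), $\log N\le16\pi\kappa/\varepsilon^2$, and (6) finishes the proof.

*Part (c).* Put $t_m=\lambda_m^{1/a_m}$ and $W_t=F+\sum_m(t_m\nu_m)^{a_m}$, with minimizer $\theta_t$. John's theorem, applied modulo the kernel of $\nu_m$, gives $p\times p$ matrices $A_m$ with
$$|A_m\theta|\le\nu_m(\theta)\le\sqrt p\,|A_m\theta| .$$
Let $J_t\theta=(\theta,t_1A_1\theta,\dots,t_MA_M\theta)\in\mathbb R^D$, where $D=p(M+1)$. Let $P_t$ be the orthogonal projection onto the range of $J_t$.

We first show that close projections give close fits. Suppose $\|P_t-P_{t'}\|\le\eta$, and put $\zeta=\eta\sqrt D$. By (2), $x_m:=t_m\nu_m(\theta_t)\le1$, so $|J_t\theta_t|\le\sqrt{M+1}$. Define $\theta'$ by $J_{t'}\theta'=P_{t'}J_t\theta_t$. Then $|J_{t'}\theta'-J_t\theta_t|\le\eta\sqrt{M+1}$, whence
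$$|\theta'-\theta_t|\le\zeta,\qquad t'_m\nu_m(\theta')\le x_m+\zeta .$$

The point $\theta''=\theta'/(1+\zeta)$ lies in the unit ball, within $2\zeta$ of $\theta_t$. By convexity,
$$\Big(\frac{x_m+\zeta}{1+\zeta}\Big)^{a_m}\le x_m^{a_m}+\zeta .$$
Therefore $W_{t'}(\theta'')\le\min W_t+\beta$, where $\beta=(M+4\kappa)\zeta$. Exchanging $t$ and $t'$ gives $\min W_t\le\min W_{t'}+\beta$. Strong convexity now yields $|\theta_t-\theta_{t'}|\le2\zeta+2\sqrt\beta$. This is less than $\varepsilon$ if we choose $\eta$ so that $\beta=\varepsilon^2/25$.

It remains to count projections. Each entry of $P_t=J_t(J_t^\top J_t)^{-1}J_t^\top$ lies in $[-1,1]$. It is a ratio of polynomials in $t$ of degree at most $2p$, with positive denominator. Comparing every entry with a grid of mesh at most $\eta/D$ amounts to taking the signs of $s=O(D^3/\eta)$ polynomials. Equal sign vectors imply $\|P_t-P_{t'}\|\le\eta$.

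Warren's bound [15] states that $s\ge M$ polynomials of degree at most $d$ in $M$ variables have at most $(8eds/M)^M$ sign vectors in $\{-1,0,1\}^s$. Taking $d=2p$ proves (c). ∎

### Proof of Theorem 4

All three parts use one construction.

**Lemma 7.** *Let $A_1\subseteq\dots\subseteq A_N$ and $B_1\supseteq\dots\supseteq B_N$ be closed convex sets containing $0$. For $T\ge1$, define*
$$r_1=\sum_jT^{2j}\operatorname{dist}^2(\cdot,A_j),\qquad r_2=\sum_jT^{-2j}\operatorname{dist}^2(\cdot,B_j),\qquad\lambda^k=(T^{1-2k},T^{1+2k}).$$
*For every strongly convex $F:\mathbb R^p\to\mathbb R$, the minimizer of $F+(\lambda^k)^\top r$ converges, as $T\to\infty$, to the minimizer of $F$ on $A_k\cap B_k$.*

*Proof.* The penalty is everywhere at least $T\operatorname{dist}^2(\cdot,A_k)+T\operatorname{dist}^2(\cdot,B_k)$. On $A_k\cap B_k$, it is at most $N|\theta|^2/T$. Hence the minimizers are bounded, and every limit point lies in $A_k\cap B_k$ and minimizes $F$ there. ∎

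These regularizers are quadratic for subspaces, even for symmetric sets, and positively homogeneous of degree two for cones. Take $F(\theta)=\frac12|\theta-e_1|^2\in\mathcal F_1$. It suffices to make the projections of $e_1$ onto the sets $A_k\cap B_k$ more than $\varepsilon$ apart, and then to take $T$ large.

In each part, $A_k$ is generated by $v_1,\dots,v_k$ and $B_k$ by $v_k,\dots,v_N$. We also use that the unit ball of $\mathbb R^j$ contains $2^j$ points at mutual distance at least $1/2$.

*Part (a).* Use linear spans of $v_l=e_1+e_{l+1}$, for $l\le p-1$. The intersection is the line through $v_k$. The projections $v_k/2$ are $1/\sqrt2$ apart.

*Part (b).* Choose $1/2$-separated points $\xi_1,\dots,\xi_N$ in the unit ball of dimension $\lceil\log_2N\rceil$. Put $s=\sqrt{\delta/8}$ and
$$y_l=\frac s2\Big(\xi_l,\frac{b_l}{\max_j|b_j|}\Big),\qquad v_l=(1/2,y_l),$$
padded with zeros. Then $|y_l|\le s$, and the $v_l$ are at least $s/4>\sqrt\delta/12$ apart. Use convex hulls of the points $\pm v_l$.

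We show that the projection onto $A_k\cap B_k$ is $v_k$. Since the first coordinate of $v_l$ is constant, there is a linear functional $\varphi$ with $\varphi(v_l)=\langle a_k,b_l-b_k\rangle$ for all $l$. Put
$$\psi_\pm=\langle e_1-v_k,\cdot\rangle\pm\varphi/4 .$$
We have $\langle e_1-v_k,v_l\rangle=1/4-\langle y_k,y_l\rangle$. For $l<k$, it follows that
$$-\delta/8\le\psi_+(v_l)\le1/4-\delta/8\le\psi_+(v_k).$$
Since $\delta\le1$, this gives $|\psi_+(v_l)|\le\psi_+(v_k)$. Thus $v_k$ maximizes $\psi_+$ on $A_k$, and likewise it maximizes $\psi_-$ on $B_k$. Adding, we get $\langle e_1-v_k,\theta-v_k\rangle\le0$ on $A_k\cap B_k$, as required.

*Part (c).* Use convex cones. Suppose that the $v_l$ have positive first coordinates and strictly increasing slopes $\sigma_l=v_{l,2}/v_{l,1}$. The functional $\theta\mapsto\theta_2-\sigma_k\theta_1$ is negative at $v_l$ for $l<k$, zero at $v_k$, and positive for $l>k$. Hence
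$$A_k\cap B_k=\mathbb R_+v_k.\tag{10}$$

Take $2^{p-1}$ points $\xi$ that are $1/2$-separated in the unit ball of $\mathbb R^{p-1}$, and set $v=\frac12e_1+\frac12(\sqrt{1-|\xi|^2},\xi)$. These points are $1/4$-separated and lie on the sphere with diameter $[0,e_1]$. Perturb them slightly along that sphere to make their slopes distinct, and order them by slope. Since $\langle e_1-v_k,v_k\rangle=0$, the projection onto the $k$th ray is $v_k$. ∎

### Proof of Theorem 6

Let $X$ be the design matrix and $\theta^{\rm LS}$ the least squares fit. Standard Gaussian calculations give, in probability,
$$\widehat{\mathcal L}(\theta^{\rm LS})\to1-\gamma,\qquad|\theta^{\rm LS}-\theta^*|^2\to\frac\gamma{1-\gamma},\qquad\theta^{\rm LS}_1-\theta^*_1\to0 .$$
The eigenvalues of $X^\top X/n$ lie in a fixed interval $[c,C]\subset(0,\infty)$ with probability tending to one. For large $n$, every training design has full column rank almost surely.

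*Part (a).* Comparing the objectives with and without $B$ shows that removing $B$ cannot decrease the loss on $B$. Thus, with probability tending to one, every $\lambda$ satisfies
$$\mathrm{CV}^K_\lambda\ge\widehat{\mathcal L}(\hat\theta_\lambda)\ge\widehat{\mathcal L}(\theta^{\rm LS})+c|\hat\theta_\lambda-\theta^{\rm LS}|^2.\tag{11}$$
It therefore suffices to construct regularizers with $\inf_\lambda\mathrm{CV}^K_\lambda\le1-\gamma+o_P(1)$ and $\inf_\lambda\mathcal L(\hat\theta_\lambda)\le1+o_P(1)$.

Consider first least squares constrained to a ray $\mathbb R_+v$, where $|v|=1$ and $v_1\ge0$. Along a ray containing $\theta^*$, the fit is $\theta^*+O_P(n^{-1/2})$, so its risk tends to one.

Next let $\theta^\circ$ minimize $\widehat{\mathcal L}$ on $\{\theta_1\ge0\}$. Since $\theta^{\rm LS}_1\ge-o_P(1)$, we have $\widehat{\mathcal L}(\theta^\circ)\to1-\gamma$. Put $f=X\theta^\circ$ and $e=y-f$. These vectors are nonzero almost surely, and they are orthogonal because the constraint set is a cone. On the ray through $\theta^\circ$, the fit without $B$ is $\tau_B\theta^\circ$, where
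$$\tau_B=\big(1-\langle e,f\rangle_B/|f|_{-B}^2\big)_+$$
and subscripts restrict the coordinates.

The law of $(X,y)$ is invariant under left multiplication by orthogonal matrices, which leaves $\theta^\circ$ unchanged. Hence $(\bar e,\bar f)=(e/|e|,f/|f|)$ is a uniformly random orthonormal pair. For such a pair, $E\bar e_i^2\bar f_i^2=1/(n(n+2))$ and $E\bar e_i\bar f_i\bar e_j\bar f_j\le0$ for $i\ne j$. Together with the variance of the beta distribution, this gives
$$E\sum_B\langle\bar e,\bar f\rangle_B^2\le\frac1n,\qquad E\sum_B\Big(|\bar f|_B^2-\frac1K\Big)^2\le\frac2n .$$
Consequently $\max_B|\tau_B-1|\,|f|=o_P(|e|)$. The validation residual on $B$ is $e+(1-\tau_B)f$. The score of this ray is therefore $\widehat{\mathcal L}(\theta^\circ)(1+o_P(1))\to1-\gamma$.

We now realize all these rays approximately with two regularizers. Fix $n$. For almost every data set, the full fit and all fold fits are continuous in $v$ on the closed hemisphere. Choose a finite net of directions with positive first coordinates and distinct slopes, and apply Lemma 7 and (10).

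Take the net fine enough, and then $T$ large enough. With probability at least $1-1/n$, every ray is then matched by some $\lambda^k$ whose full fit and score are within $1/n$ of those of the ray. This event is defined without reference to $\theta^*$. The data laws for $|\theta^*|\le1$ form a compact set in total variation, so one choice of net and $T$ serves them all. Both required bounds follow, and (11) gives $|\hat\theta_{\hat\lambda}-\theta^{\rm LS}|\to0$.

*Part (b).* Fix a fold $B$, of size $q=n/K$. With probability tending to one, its training loss $Q$ has Hessian eigenvalues in a fixed interval $[c,C]$ and satisfies $|\nabla Q(0)|\le C$. With $R=C/c$, the function $Q(R\,\cdot)/(cR^2)$ then belongs to $\mathcal F_R$.

By Theorem 3(d), the set $S=\{\hat\theta^{-B}_\lambda:\lambda\ge0\}$ is bounded and has entropy $O(\sqrt p/\varepsilon^2)$. Dudley's integral, truncated at $\varepsilon=p^{-1/2}$, bounds its Gaussian width by $O(p^{1/4}\log p)$.

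The validation residual at $\theta$ is $Zt$, where $t=(\theta^*-\theta,1)$ and $Z$ is a $q\times(p+1)$ standard Gaussian matrix independent of $S$. Note that $|t|^2=\mathcal L(\theta)$. The matrix deviation inequality [16, Theorem 9.1.1] states that, for every bounded set $U$,
$$E\sup_{t\in U}\big||Zt|-\sqrt q\,|t|\big|\le C\,E\sup_{t\in U}|\langle g,t\rangle|,\qquad g\sim\mathcal N(0,I).$$
Apply it conditionally on the training data, with $U=\{(\theta^*-\theta,1):\theta\in S\}$. Since $U$ is bounded, we obtain
$$\sup_{t\in U}\big||Zt|^2/q-|t|^2\big|=O_P(n^{-1/4}\log n).$$
Averaging over the $K$ folds completes the proof. ∎
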